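\documentclass{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{infthm}{Informal Statement of Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Stochastic modified equations from three moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li, Tai and E that stochastic modified equations approximate stochastic gradient descent with weak orders one and two. Both processes stay within $\cO(\sqrt\eta)$ of the gradient flow, where $\eta$ is the learning rate. Up to an error $\cO(\eta^2)$, every test function may therefore be replaced by a cubic polynomial, and the theorem reduces to a scalar recursion for the error in the first three moments. The proof uses no backward Kolmogorov equation, no derivatives with respect to the initial condition and no mollification. It covers the full original statement, including degenerate noise and unbounded coefficients, and needs two fewer derivatives.
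\end{abstract}

\section{Introduction}
\label{sec:introduction}
Consider the minimization over $\R^d$ of an average of sample losses,
\begin{equation}
f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Starting from a fixed point $x_0$, stochastic gradient descent (SGD) with learning rate $\eta\in(0,1)$ draws independent uniform indices $\gamma_0,\gamma_1,\dots$ from $\{1,\dots,n\}$ and sets
\begin{equation}
x_{k+1}=x_k-\eta\nabla f_{\gamma_k}(x_k).
\label{eq:sgd}
\end{equation}
The main theorem of \citet{lte17} states that, over a bounded time interval, the law of $x_k$ is described up to an error $\cO(\eta^2)$ by a stochastic differential equation (SDE), which they named the \emph{stochastic modified equation} (SME).

That the two processes agree over a single step is a quick calculation. The work lies in adding up the errors of $\cO(1/\eta)$ steps. The proofs known to us do this by transporting a test function $g$ along the dynamics, usually as $u(t,x)=\E[g(X_t)\mid X_0=x]$, where $X$ solves the SME. They then need bounds, uniform in $\eta$, on three to six spatial derivatives of $u$. This is a regularity theorem for a degenerate parabolic equation, and it is much harder than the rest of the argument.

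In this note we show that no such theorem is needed. Because the noise is small, the moments of order at most three determine the expectation of any smooth function up to $\cO(\eta^2)$. This applies in particular to the functions that drive the evolution of those same moments. The errors can then be added up forward in time, on a fixed finite list of polynomials. The tools are the formulas of Taylor and It\^o, Gr\"onwall's inequality and textbook moment bounds.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $H\phi$ for the Hessian of $\phi$, and $\|Z\|_q=(\E|Z|^q)^{1/q}$. The class $G^m$ consists of the $C^m$ functions on $\R^d$ whose partial derivatives of orders $0,\dots,m$ grow at most polynomially.

\section{Stochastic Modified Equations}
\label{sec:sme}
The sampled gradient in~\eqref{eq:sgd} has mean $\nabla f$ and covariance
\begin{equation}
\Sigma=\frac1n\sum_{i=1}^n(\nabla f-\nabla f_i)(\nabla f-\nabla f_i)^T
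=\frac1n\sum_{i=1}^n\nabla f_i\nabla f_i^T-\nabla f\nabla f^T .
\label{eq:sigma}
\end{equation}
For $\alpha\in\{1,2\}$, the SME of order $\alpha$ is
\begin{equation}
dX_t=-\nabla\Big(f+\tfrac{\alpha-1}{4}\,\eta\,|\nabla f|^2\Big)(X_t)\,dt+\big(\eta\Sigma(X_t)\big)^{1/2}dW_t,
\qquad X_0=x_0,
\label{eq:sme}
\end{equation}
where $W$ is a $d$-dimensional Brownian motion. Step $k$ of the algorithm corresponds to time $k\eta$. We fix a horizon $T>0$ and put $N=\lfloor T/\eta\rfloor$.

\begin{definition}
\label{def:error}
For $0\le k\le N$, the \emph{weak error} on a function $\phi$ and the \emph{moment error} are
\begin{equation*}
e_k(\phi)=\E\phi(X_{k\eta})-\E\phi(x_k),
\qquad
D_k=\max_{p\in\mathcal P}|e_k(p)|,
\end{equation*}
where $\mathcal P$ is the finite set of monomials in $d$ variables of degree at most three.
\end{definition}

\begin{infthm}
If the $f_i$ have Lipschitz gradients, and the $f_i$ and $g$ have enough derivatives of polynomial growth, then $|e_k(g)|\le C\eta^\alpha$ for all $k\le N$, with $C$ independent of $\eta$.
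\end{infthm}

Appendix~\ref{app:proof} contains the precise statement and the complete proof. The next section explains how the proof works.

\section{The Dynamics of the Moments}
\label{sec:moments}
\subsection{An Exactly Closed Example}
\label{sec:example}
Take the solvable example of \citet{lte17}, with $d=1$, $n=2$ and $f_{1,2}(x)=(x\mp1)^2-1$. Here $x_{k+1}=(1-2\eta)x_k\pm2\eta$, and the second order SME is $dX_t=-2(1+\eta)X_t\,dt+2\sqrt\eta\,dW_t$. With $\rho=e^{-2\eta(1+\eta)}$,
\begin{align*}
\E x_{k+1}&=(1-2\eta)\,\E x_k, & \E X_{(k+1)\eta}&=\rho\,\E X_{k\eta},\\
\E x_{k+1}^2&=(1-2\eta)^2\,\E x_k^2+4\eta^2, & \E X_{(k+1)\eta}^2&=\rho^2\,\E X_{k\eta}^2+\tfrac{\eta}{1+\eta}(1-\rho^2).
\end{align*}
Since $\rho=1-2\eta+\cO(\eta^3)$, the coefficients of the two recursions differ by $\cO(\eta^3)$. After $N$ steps their solutions differ by $\cO(\eta^2)$. The comparison is this easy because the recursions are \emph{closed}: they involve nothing but the moments being compared.

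\subsection{Approximate Closure}
\label{sec:closure}
For a general objective, the change in the expectation of a monomial $p$ involves functions such as $\nabla f\cdot\nabla p$, which are not polynomials. However, $x_k$ and $X_{k\eta}$ both lie within $\cO(\sqrt\eta)$ of one deterministic point, the position of the gradient flow at time $k\eta$. Replacing a smooth function $\phi$ by its cubic Taylor polynomial at this point costs $\cO((\sqrt\eta)^4)$. Hence
\begin{equation*}
|e_k(\phi)|\le C_\phi\,(D_k+\eta^2).
\end{equation*}
This inequality (Lemma~\ref{lem:closure}) is used twice. First, the non-polynomial terms enter each step with a factor $\eta$, so it closes the recursion:
\begin{equation*}
D_{k+1}\le(1+C\eta)D_k+C\eta^{\alpha+1}.
\end{equation*}
This gives $D_k=\cO(\eta^\alpha)$. Second, with $\phi=g$, it carries this bound from the moments to the test function.

\section{Related Work}
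\label{sec:related}
Theorem~\ref{thm:sme} is due to \citet{lte17}. They match the moments of one increment and then invoke the theorem of \citet{milstein86}, whose proof rests on derivative bounds for the function $u$ of Sec.~\ref{sec:introduction}. Our Lemmas~\ref{lem:sme} and~\ref{lem:sgd} are versions of their one-step calculations, proved again here. \citet{lte19} give a self-contained treatment, which mollifies the coefficients and establishes the derivative bounds. That version assumes globally Lipschitz SDE coefficients. It is stated for general sampling distributions and for test functions in $G^3$, extensions that we do not pursue.

The shortest earlier argument we know is that of \citet{hu19}, which follows the semigroup approach of \citet{feng18}. It assumes losses bounded in $C^7$, and it takes as an input an $\eta$-uniform $C^6$ bound for the solution of the Kolmogorov equation. \citet{gess23} avoid the irregular matrix $\Sigma^{1/2}$ by factoring $\Sigma$ differently, and then use Kolmogorov regularity for coefficients with bounded derivatives. For locally strongly convex losses, \citet{feng20} replace $u$ by a truncated expansion in $\eta$ and estimate the derivatives of its terms. Related error expansions appear in \citet{ankirchner24}. In Hilbert spaces, \citet{cerrai26} compare SGD with a discretized SME, again by propagating derivative bounds for the test function. Our proof has no step of this kind. Its place is taken by Lemmas~\ref{lem:flow} and~\ref{lem:closure}, one Gr\"onwall estimate and one Taylor expansion.

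The ideas behind those two lemmas are classical. Lemma~\ref{lem:flow} is the basic estimate of small noise theory \citep{freidlin12}, and \citet{lte17} themselves expand the SME around the gradient flow when applying their theorem. Truncating moment equations around a deterministic path is standard in chemical kinetics \citep{vankampen61,ferm08}. The closest work in spirit is \citet{grima11}, which compares a master equation with its diffusion approximation through formal expansions of their low order moments. Moment equations have also been used to model SGD \citep{schmid26}. What we add is the use of closure as an inequality for the \emph{difference} of the two laws, so that no moment has to be expanded or computed. We are not aware of an earlier proof of the SME theorem along these lines.

\section{Conclusion and Outlook}
\label{sec:conclusion}
The SME approximation follows from two facts: the two processes act alike on cubic polynomials over one step, and both concentrate around the gradient flow. The approach depends on the noise being small and the starting point being fixed, so it is not a substitute for Milstein's theorem for general SDEs. It would be interesting to apply it to other stochastic gradient algorithms, particularly those for which regularity of the Kolmogorov equation is hard to obtain.

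\appendix
\section{Summary of standard results}
\label{app:standard}
Besides the formulas of Taylor and It\^o and Gr\"onwall's inequality, we use the following three facts.

\subsection{Existence and moments of solutions}
\label{app:existence}
Let $b,\sigma$ be locally Lipschitz with $|b(x)|+|\sigma(x)|\le K(1+|x|)$. Then $dX_t=b(X_t)dt+\sigma(X_t)dW_t$, $X_0=x_0$, has a unique strong solution on $[0,T]$. For each $q\ge2$, $\sup_{t\le T}\|X_t\|_q$ is bounded by a constant depending only on $q,K,T,d,x_0$ \citep[Secs.~2.3 and~2.4]{mao07}.

\subsection{The Burkholder--Davis--Gundy inequality}
\label{app:bdg}
Let $U\in\R^d$ be either a finite sum $\sum_j\xi_j$ of martingale differences, with $[U]=\sum_j|\xi_j|^2$, or an It\^o integral $\int_0^t\sigma_s\,dW_s$, with $[U]=\int_0^t|\sigma_s|^2ds$. For $q\ge2$,
\begin{equation}
\|U\|_q\le C_{q,d}\,\big\|[U]\big\|_{q/2}^{1/2}.
\label{eq:bdg}
\end{equation}
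See \citet{burkholder73} for sums, applied to each coordinate, and \citet[Sec.~1.7]{mao07} for integrals.

\subsection{Square roots of covariance matrices}
\label{app:sqrt}
For $d\times n$ matrices $F,\tilde F$, the inequality of \citet{araki81} reads
\begin{equation}
|(FF^T)^{1/2}-(\tilde F\tilde F^T)^{1/2}|\le\sqrt2\,|F-\tilde F|.
\label{eq:ay}
\end{equation}
We need it only to see that~\eqref{eq:sme} is well posed, and we recall the usual proof \citep[Sec.~VII.5]{bhatia97}. If symmetric matrices $S,\tilde S$ have orthonormal eigenbases $u_i,v_j$ with eigenvalues $\lambda_i,\mu_j$, then
\begin{equation*}
|(S^2)^{1/2}-(\tilde S^2)^{1/2}|^2=\sum_{i,j}(|\lambda_i|-|\mu_j|)^2(u_i\cdot v_j)^2\le\sum_{i,j}(\lambda_i-\mu_j)^2(u_i\cdot v_j)^2=|S-\tilde S|^2 .
\end{equation*}
Take $S=\left(\begin{smallmatrix}0&F\\F^T&0\end{smallmatrix}\right)$, define $\tilde S$ likewise, and keep the upper left block on the left side.

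\section{Formal statement and proof of Thm.~1}
\label{app:proof}
\begin{theorem}[Stochastic modified equations]
\label{thm:sme}
Fix $\alpha\in\{1,2\}$, $T>0$ and $x_0\in\R^d$. Assume that
\begin{enumerate}[(i)]
\item each $\nabla f_i$ is Lipschitz with constant $L$;
\item each $f_i$ belongs to $G^5$;
\item $g$ belongs to $G^4$.
\end{enumerate}
Then~\eqref{eq:sme} has a unique strong solution, and there is a constant $C$ such that
\begin{equation*}
|\E g(X_{k\eta})-\E g(x_k)|\le C\eta^\alpha
\qquad\text{for all }0<\eta<1\text{ and }0\le k\le N=\lfloor T/\eta\rfloor .
\end{equation*}
\end{theorem}

This contains the formal statement in \citet[Appendix~C]{lte17}. That statement asks for seven derivatives of the $f_i$ and six of $g$, and also for linear growth of the gradients, which follows from~(i).

Below, $C$ and the constants in $\cO(\cdot)$ never depend on $\eta$, $k$ or $t$. They may depend on $T$, $x_0$, $d$, the $f_i$, and the function or exponent under discussion.

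We begin with moment bounds. By~(i), $|\nabla f_i(x)|\le M(1+|x|)$ for some $M$, and $Hf$ is bounded. The SGD iterates thus stay in a fixed ball:
\begin{equation}
1+|x_k|\le(1+M\eta)^k(1+|x_0|)\le e^{MT}(1+|x_0|),\qquad k\le N.
\label{eq:ball}
\end{equation}
The drift of~\eqref{eq:sme} is $-\nabla f-\frac{\alpha-1}{2}\eta\,Hf\,\nabla f$, which is $C^1$. The matrix $\Sigma^{1/2}$ is Lipschitz by~\eqref{eq:ay}, since $\Sigma=FF^T$ where $F$ has the Lipschitz columns $n^{-1/2}(\nabla f-\nabla f_i)$. Both coefficients grow at most linearly, uniformly in $\eta$. By Sec.~\ref{app:existence}, the SME has a unique strong solution and
\begin{equation}
\sup_{t\le T}\|X_t\|_q=\cO(1)\qquad\text{for every }q\ge2.
\label{eq:moments}
\end{equation}

Next, define three operators that do not depend on $\eta$:
\begin{gather*}
A\phi=-\nabla f\cdot\nabla\phi,\qquad
B\phi=\tfrac12\Tr(\Sigma\,H\phi)-\tfrac{\alpha-1}{2}(Hf\,\nabla f)\cdot\nabla\phi,\\
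Q\phi=\tfrac12\Tr\big((\Sigma+\nabla f\nabla f^T)H\phi\big).
\end{gather*}
If $p$ is a polynomial, then~(ii) gives $Ap,Qp\in G^4$ and $A^2p,Bp\in G^3$. The generator of the SME is $\cL=A+\eta B$. For $\phi\in G^2$, the stochastic integral in It\^o's formula has mean zero by~\eqref{eq:moments}, so
\begin{equation}
\E\phi(X_{t+s})=\E\phi(X_t)+\int_0^s\E\,\cL\phi(X_{t+r})\,dr,\qquad 0\le t\le t+s\le T.
\label{eq:dynkin}
\end{equation}

The first two lemmas show that one step of either process has the same effect on a polynomial.

\begin{lemma}
\label{lem:sme}
For each polynomial $p$ and $0\le k<N$,
\begin{equation*}
\E p(X_{(k+1)\eta})=\E\,(p+\eta Ap+\eta^2Qp)(X_{k\eta})+\cO(\eta^{\alpha+1}).
\end{equation*}
\end{lemma}
\begin{proof}
Let $t=k\eta$. Applying~\eqref{eq:dynkin} to $p$ and then to $\cL p$ gives
\begin{equation*}
\E p(X_{t+\eta})=\E\,(p+\eta Ap+\eta^2Bp)(X_t)+\int_0^\eta(\eta-s)\,\E\,\cL^2p(X_{t+s})\,ds .
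\end{equation*}
Here $\cL^2p=A^2p+\eta(AB+BA)p+\eta^2B^2p$, and $ABp$, $BAp$, $B^2p$ grow at most polynomially. By~\eqref{eq:moments}, and then by~\eqref{eq:dynkin} with $\phi=A^2p$,
\begin{equation*}
\E\,\cL^2p(X_{t+s})=\E A^2p(X_{t+s})+\cO(\eta)=\E A^2p(X_t)+\cO(\eta),\qquad 0\le s\le\eta .
\end{equation*}
The integral therefore equals $\frac12\eta^2\,\E A^2p(X_t)+\cO(\eta^3)$. Since $A^2p=\nabla f^THp\,\nabla f+(Hf\,\nabla f)\cdot\nabla p$, the function multiplying $\eta^2$ is
\begin{equation*}
Bp+\tfrac12A^2p=Qp+\tfrac{2-\alpha}{2}(Hf\,\nabla f)\cdot\nabla p .
\end{equation*}
The last term vanishes if $\alpha=2$, and it contributes $\cO(\eta^2)$ if $\alpha=1$.
\end{proof}

\begin{lemma}
\label{lem:sgd}
For each polynomial $p$ and $0\le k<N$,
\begin{equation*}
\E p(x_{k+1})=\E\,(p+\eta Ap+\eta^2Qp)(x_k)+\cO(\eta^3).
\end{equation*}
\end{lemma}
\begin{proof}
Uniformly for $x$ in the ball~\eqref{eq:ball}, Taylor's formula gives
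\begin{equation*}
p(x-\eta\nabla f_i(x))=\big(p-\eta\,\nabla f_i\cdot\nabla p+\tfrac12\eta^2\,\nabla f_i^THp\,\nabla f_i\big)(x)+\cO(\eta^3).
\end{equation*}
Average over $i$ using~\eqref{eq:sigma}, and recall that $\gamma_k$ is independent of $x_k$.
\end{proof}

The next two lemmas take us from one step to many. Let $y_t$ be the gradient flow, $\dot y_t=-\nabla f(y_t)$ with $y_0=x_0$. This path does not depend on $\eta$. By~(i), it exists and is bounded on $[0,T]$.

\begin{lemma}
\label{lem:flow}
Let $Z_t$ denote either $X_t$ or $x_{\lfloor t/\eta\rfloor}$. For each $q\ge2$, we have $\|Z_t-y_t\|_q=\cO(\sqrt\eta)$ on $[0,T]$.
\end{lemma}
\begin{proof}
Write $Z_t=x_0-\int_0^t\nabla f(Z_s)\,ds+R_t$. With $k=\lfloor t/\eta\rfloor$, the remainder is
\begin{align*}
R_t&=-\tfrac{\alpha-1}{2}\,\eta\int_0^t(Hf\,\nabla f)(X_s)\,ds+\sqrt\eta\int_0^t\Sigma(X_s)^{1/2}dW_s &&\text{for the SME},\\
R_t&=(t-k\eta)\nabla f(x_k)+\eta\sum_{j<k}(\nabla f-\nabla f_{\gamma_j})(x_j) &&\text{for SGD}.
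\end{align*}
In each line the first term is $\cO(\eta)$ in $L^q$, by~\eqref{eq:moments} or~\eqref{eq:ball}. The second term is a martingale $U$ with $\|[U]\|_{q/2}=\cO(\eta)$. Indeed, $[U]=\eta\int_0^t\Tr\Sigma(X_s)\,ds$ in the first line, while in the second $[U]$ is a sum of at most $T/\eta$ terms of size $\cO(\eta^2)$. Hence $\|R_t\|_q\le C\sqrt\eta$ by~\eqref{eq:bdg}. Subtracting the integral equation for $y_t$ and using~(i),
\begin{equation*}
\|Z_t-y_t\|_q\le C\sqrt\eta+L\int_0^t\|Z_s-y_s\|_q\,ds .
\end{equation*}
The left side is bounded on $[0,T]$, so Gr\"onwall's inequality gives $\|Z_t-y_t\|_q\le Ce^{LT}\sqrt\eta$.
\end{proof}

\begin{lemma}
\label{lem:closure}
For each $\phi\in G^4$ there is a constant $C_\phi$ such that, with $e_k$ and $D_k$ as in Def.~\ref{def:error},
\begin{equation*}
|e_k(\phi)|\le C_\phi\,(D_k+\eta^2),\qquad 0\le k\le N.
\end{equation*}
\end{lemma}
\begin{proof}
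Let $P$ be the Taylor polynomial of $\phi$ of degree three at the deterministic point $y=y_{k\eta}$. Since $y$ lies in a fixed bounded set, $P$ is a linear combination of the monomials in $\mathcal P$ with coefficients $\cO(1)$. By linearity, $|e_k(P)|\le CD_k$. The fourth derivatives of $\phi$ grow at most polynomially, so for some $\kappa\ge0$ depending only on $\phi$,
\begin{equation*}
|\phi(x)-P(x)|\le C\big(|x-y|^4+|x-y|^{4+\kappa}\big),\qquad x\in\R^d .
\end{equation*}
By Lemma~\ref{lem:flow}, the right side has expectation $\cO(\eta^2)$ both at $x=X_{k\eta}$ and at $x=x_k$. Thus $|e_k(\phi-P)|\le C\eta^2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sme}}
Let $p\in\mathcal P$ and $k<N$. Subtracting Lemma~\ref{lem:sgd} from Lemma~\ref{lem:sme} gives
\begin{equation*}
e_{k+1}(p)=e_k(p)+\eta\,e_k(Ap)+\eta^2e_k(Qp)+\cO(\eta^{\alpha+1}).
\end{equation*}
Apply Lemma~\ref{lem:closure} to the finitely many functions $Ap,Qp\in G^4$, and take the maximum over $p$. Since $\eta^3\le\eta^{\alpha+1}$, we obtain
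\begin{equation*}
D_{k+1}\le(1+C\eta)D_k+C\eta^{\alpha+1}.
\end{equation*}
Both processes start at $x_0$, so $D_0=0$. By induction,
\begin{equation*}
D_k\le\big((1+C\eta)^k-1\big)\eta^\alpha\le e^{CT}\eta^\alpha,\qquad 0\le k\le N.
\end{equation*}
Finally, Lemma~\ref{lem:closure} with $\phi=g$ yields $|e_k(g)|\le C_g(e^{CT}+1)\,\eta^\alpha$. \qed

\begin{remark}
The hypotheses allow coefficients outside the usual setting for differentiating an SDE in its initial condition. For $d=1$, $n=2$, $f_1(x)=x^2+\cos x$ and $f_2(x)=\cos x$, we have $\Sigma(x)^{1/2}=|x|$, which is not differentiable. Moreover, $(f'f'')'=(1-\cos x)^2+(x-\sin x)\sin x$ is unbounded above and below, so the second order drift is not even one-sided Lipschitz. The proof above covers this case as it stands.
\end{remark}

\begin{remark}
The definition of weak approximation in the main text of \citet{lte17} mentions all $g$ of polynomial growth, whereas their formal theorem, like ours, takes $g$ smooth. Some regularity is necessary. In the example of Sec.~\ref{sec:example}, let $x_0$ and $\eta$ be rational and let $g$ be the indicator of $\mathbb Q$. Then $\E g(x_k)=1$ and $\E g(X_{k\eta})=0$ for every $k\ge1$.
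\end{remark}

\end{document}
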